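\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\const}{const}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{Exact computation in square root time of joint distribution functions
of order statistics from several populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint distribution function of $k$ order statistics of $m$ independent
variables from $N$ populations is expressed through a product of $m$ explicit
matrices, whose size is bounded in terms of $k$ and $N$ alone. For any fixed
$k$ and $N$, it can therefore be evaluated exactly in $O(\sqrt m\log m)$
arithmetic operations, for all distributions and all choices of the order
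statistics. The bound of Glueck et al.\ for two populations, of sizes $n$ and
$m-n$, is $O(m^kn^k)$. For rational data, our number of bit operations is
optimal up to logarithmic factors. When $k$ is not fixed, two further formulas
give the bounds $O(k^2m\log m+k^3n)$ and $O(m^{5/2}\log^{3/2}m)$ for two
populations.
\end{abstract}

\section{INTRODUCTION}

The power of a stepwise multiple test, such as that of \citet{BH}, is
determined by the joint law of the ordered $p$-values. True and false
hypotheses produce $p$-values with different distributions, so an exact power
calculation involves order statistics from at least two populations. We study
the cost of evaluating the joint distribution function of $k$ order statistics
in a sample of $m$ independent variables from $N$ populations.

For one population, the distribution of the number of observations below a
threshold can be propagated from each threshold to the next \citep{KS}.
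\citet{MN} did this for all $m$ order statistics in $O(m^2\log m)$ operations,
and \citet{Mos} reached $O(m^2)$ by treating the thresholds in blocks.

For unequal distributions, \citet{BB} wrote the distribution function as a sum
of permanents. \citet{Glueck} exploited the block structure of these
permanents. With two populations, of sizes $n$ and $m-n$, their cost is
$O(m^kn^k)$ for fixed $k$ and exponential in the worst case. Polynomial bounds
for all $k$ came from recursions, due to \citet{BDRV}, to \citet{SD}, who
proved the bound $O(n^2(m-n)^2)$, and, for any fixed $N$, to \citet{GSGO}. If
the groups have sizes $m_1,\ldots,m_N$, such recursions work with a table of
$D=\prod_s(m_s+1)$ entries. Updating the table at each threshold by the fast
Fourier transform would cost $O(kD\log m)$. The method of \citet{GGO} allows
any $N$, at a cost of order $m^{k+1}$ for a fixed number of evenly spaced order
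statistics.

The closest work in method concerns a single block permanent, which is
essentially the normalizing constant of a two-way contingency table.
\citet{GM} evaluated it by contiguity relations for hypergeometric integrals,
and \citet{TGKT} studied the evaluation of the resulting matrix products in
exact arithmetic. These relations are derived for hyperplanes in general
position; \citet{Goto} treats a first degenerate case. A distribution function,
however, is a sum of up to order $m^k$ block permanents, and its data need not
be in general position.

We write the whole sum as one residue, which does not change when its
hyperplanes are translated. A suitable translation yields a recurrence that
never divides by zero, whatever the data. For all fixed $k$ and $N$, the cost
is then $O(\sqrt m\log m)$, so the exponent depends on neither $k$ nor $N$. For
two populations and growing $k$, we obtain a cost that is polynomial in $k$ and
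nearly linear in $m$. For any fixed $N$, we also reduce $O(kD\log m)$ to
$O(\sqrt{k\log 2k}\,D\log m)$, which improves the quadratic bound even for one
population. All results concern exact evaluation.

\section{NOTATION AND PRELIMINARIES}

Let $X_1,\ldots,X_m$, $m\geq2$, be independent real random variables, of which
$m_s\geq1$ have the distribution function $G_s$, $s=1,\ldots,N$. No continuity
is assumed. When $N=2$, we write $F=G_1$, $G=G_2$ and $n=m_1$, and we label the
populations so that $n\leq m/2$. The order statistics are
$Y_1\leq\cdots\leq Y_m$. Given $1\leq n_1<\cdots<n_k\leq m$ and
$y_1\leq\cdots\leq y_k$, the quantity to be computed is
\begin{equation}
A=\Pr\{Y_{n_j}\leq y_j,\ 1\leq j\leq k\}
 =\Pr\{I_j\geq n_j,\ 1\leq j\leq k\},
\end{equation}
where $I_j$ counts the variables with $X_i\leq y_j$. Put $y_0=-\infty$,
$y_{k+1}=\infty$, $n_0=0$, $n_{k+1}=m+1$, and
\[
c_j=n_j-n_{j-1}\geq1,\qquad p_{sj}=G_s(y_j)-G_s(y_{j-1}),
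\qquad 1\leq j\leq k+1.
\]
Throughout,
\[
d=k+1,\qquad M=N+2k+1,\qquad \beta=\binom Md\leq 2^M,\qquad
D=\prod_{s=1}^N(m_s+1).
\]
Since $2\leq d\leq M-2$, we have $\beta\geq\binom M2\geq M^2/4$. The
coefficient of $z^i$ in $f$ is written $[z^i]f$.

An operation is an addition, subtraction, multiplication, division or
comparison of real numbers, or an evaluation of some $G_s$. The roots of unity
used by the fast Fourier transform are regarded as given. Unless we say
otherwise, $\const$ and the constants in $O(\cdot)$ are absolute. We use three
known facts.

\begin{enumerate}
\item[(F1)] Polynomials in a fixed number of variables, with degrees less than
$r_1,r_2,\ldots$ in these variables, can be multiplied in $O(r\log 2r)$
operations, where $r=r_1r_2\cdots$. By Newton iteration, the same bound holds
for inverting a truncated power series in $z$ whose constant term is $1$ and
whose coefficients are truncated series in the other variables
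\citep[Chapters 8 and 9]{GG}.

\item[(F2)] If $U$ and $V$ are real matrices of order $r$, then
$(cU+V)\cdots(2U+V)(U+V)$ can be applied to a vector in
$O(r^2(r+\log 2c)\sqrt c)$ operations \citep{CC,BGS}. In particular, $c!$ costs
$O(\sqrt c\log 2c)$ operations.

\item[(F3)] For integers of $L$ bits, a product or quotient costs $O(L\log L)$
bit operations, and a greatest common divisor costs $O(L\log^2L)$
\citep{HH,GG}.
\end{enumerate}

\section{FORMULAS FOR THE JOINT DISTRIBUTION FUNCTION}

We begin with an arbitrary number of populations. Define $M$ linear forms in
$x=(x_1,\ldots,x_d)$ by
\begin{align*}
\lambda_j&=x_j, && 1\leq j\leq d,\\
\lambda_{d+j}&=x_j-x_{j+1}, && 1\leq j\leq k,\\
\lambda_{d+k+s}&=p_{s1}x_1+\cdots+p_{sd}x_d, && 1\leq s\leq N.
\end{align*}
Only the forms with indices in $\mathcal H=\{1,\ldots,d+k\}$ will produce
poles. For real numbers $\gamma_1,\ldots,\gamma_M$, put
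$\ell_h=\lambda_h+\gamma_h$. For an integer vector $\mathbf e$, put
$\ell^{\mathbf e}=\prod_h\ell_h^{e_h}$, and define $\lambda^{\mathbf e}$ in the
same way.

Take $\rho>\max_h|\gamma_h|$, and let $T\subset\mathbb C^d$ be the torus
$|x_j|=(d+1-j)\rho$. On $T$,
\begin{equation}
|\lambda_h|\geq\rho>|\gamma_h|\qquad\text{for all }h\in\mathcal H.
\label{eq:torus}
\end{equation}
Let $\mathcal R$ be the algebra generated by $x_1,\ldots,x_d$ and by
$1/\lambda_h$ and $1/\ell_h$ for $h\in\mathcal H$. Each $f\in\mathcal R$ is
holomorphic near $T$, and we define
\[
\Res f=\frac1{(2\pi\sqrt{-1})^d}\int_T f\,dx_1\cdots dx_d.
\]
This is the coefficient of $(x_1\cdots x_d)^{-1}$ in the Laurent series of $f$
on $T$. Hence $\Res$ vanishes on the derivative of any $f\in\mathcal R$ in any
constant direction. It also vanishes on homogeneous functions of degree other
than $-d$. Residues of this kind are standard in the theory of hyperplane
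arrangements \citep{BV}.

\begin{theorem}
\label{thm:residue}
If $e_h\geq0$ for $h\notin\mathcal H$ and $\sum_he_h=-d$, then
\begin{equation}
\Res\ell^{\mathbf e}=\Res\lambda^{\mathbf e}. \label{eq:invariance}
\end{equation}
Moreover, for every choice of $\gamma_1,\ldots,\gamma_M$,
\begin{equation}
A=\Res\frac{\prod_{s=1}^N\ell_{d+k+s}^{m_s}}
{\prod_{j=1}^d\ell_j^{c_j}\prod_{j=1}^k\ell_{d+j}}. \label{eq:residue}
\end{equation}
\end{theorem}

\begin{proof}
Expand each factor as
$\ell_h^{e_h}=\sum_{a\geq0}\binom{e_h}{a}\gamma_h^a\lambda_h^{e_h-a}$. The sum
is finite if $e_h\geq0$, and otherwise it converges absolutely and uniformly on
$T$ by (\ref{eq:torus}). Every term of the product other than
$\lambda^{\mathbf e}$ is homogeneous of degree less than $-d$. This proves
(\ref{eq:invariance}).

The exponents in (\ref{eq:residue}) add up to $m-(m+1)-k=-d$, so we may take
all $\gamma_h=0$. Let $w_j=x_{j+1}/x_j$, and note that $|w_j|<1$ on $T$. By
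independence, the numerator is
\[
\operatorname{E}\prod_{j=1}^dx_j^{I_j-I_{j-1}}
=x_d^m\operatorname{E}\prod_{j=1}^kw_j^{-I_j}.
\]
The two products in the denominator are $x_d^{m+1}\prod_{j\leq k}w_j^{-n_j}$
and $\prod_{j\leq k}x_j(1-w_j)$. The quotient therefore equals
\[
\frac1{x_1\cdots x_d}\operatorname{E}\prod_{j=1}^k\frac{w_j^{n_j-I_j}}{1-w_j}.
\]
The constant term of the last product is $1$ if $I_j\geq n_j$ for all $j$, and
$0$ otherwise.
\end{proof}

The freedom in $\gamma$ can now be put to use. Call a set
$B\subset\{1,\ldots,M\}$ of $d$ indices a \emph{basis} if the forms
$\lambda_b$, $b\in B$, are linearly independent. For $h\notin B$, write
$\lambda_h=\sum_{b\in B}\alpha^B_{hb}\lambda_b$. Then
\begin{equation}
\ell_h=\delta^B_h+\sum_{b\in B}\alpha^B_{hb}\ell_b,\qquad
\delta^B_h=\gamma_h-\sum_{b\in B}\alpha^B_{hb}\gamma_b. \label{eq:affine}
\end{equation}
The set $B-b+h$, obtained by replacing $b$ with $h$, is a basis exactly when
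$\alpha^B_{hb}\neq0$. Call $\gamma$ \emph{admissible} if $\delta^B_h\neq0$ for
all bases $B$ and all $h\notin B$. Each $\delta^B_h$ is a linear form in
$\gamma$ in which $\gamma_h$ has coefficient $1$. Thus admissible vectors exist
for all values of the $p_{sj}$.

From now on, $\mathbf e$ satisfies $e_h\leq0$ for $h\in\mathcal H$ and
$e_{d+k+s}=m_s$ for all $s$. Let $\mathbf e^0$ be the vector of this kind that
vanishes on $\mathcal H$, and let $\boldsymbol\epsilon_g$ be the $g$-th unit
vector. With $\ell_B=\prod_{b\in B}\ell_b$ and $\gamma$ admissible, define
\begin{align}
J_B(\mathbf e)&=\Res\frac{\ell^{\mathbf e}}{\ell_B},\\
K_{Bh}(\mathbf e)&=\frac1{\delta^B_h}\Big(J_B(\mathbf e)
-\sum_{b\in B:\ \alpha^B_{hb}\neq0}\alpha^B_{hb}J_{B-b+h}(\mathbf e)\Big),
\qquad h\notin B. \label{eq:K}
\end{align}
Because $m_s\geq1$, both $\ell^{\mathbf e}/\ell_B$ and
$\ell^{\mathbf e}/(\ell_B\ell_h)$, $h\notin B$, belong to $\mathcal R$.

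\begin{theorem}
\label{thm:recurrence}
Let $\gamma$ be admissible. If $B$ consists of the index $d$ and exactly one of
$j$ and $d+j$ for each $j\leq k$, then
\begin{equation}
J_B(\mathbf e^0)=\prod_{s=1}^N\big(\delta^B_{d+k+s}\big)^{m_s}.
\label{eq:initial}
\end{equation}
For all other bases, $J_B(\mathbf e^0)=0$. For $g\in\mathcal H$,
\begin{equation}
J_B(\mathbf e-\boldsymbol\epsilon_g)=
\begin{cases}
K_{Bg}(\mathbf e), & g\notin B,\\[4pt]
\displaystyle\frac1{1-e_g}\sum_{h\notin B}e_h\alpha^B_{hg}K_{Bh}(\mathbf e),
& g\in B.
\end{cases}
\label{eq:step}
\end{equation}
Finally, $A=J_{\{1,\ldots,d\}}(\mathbf e^*)$, where $e^*_j=1-c_j$ for $j\leq d$
and $e^*_{d+j}=-1$ for $j\leq k$. The vector $\mathbf e^*$ is reached from
$\mathbf e^0$ in $m$ steps of the form (\ref{eq:step}).
\end{theorem}

\begin{proof}
Fix $B$. Use $\ell_b$, $b\in B$, as affine coordinates, and let $\partial_b$ be
the corresponding partial derivatives. These are derivatives in constant
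directions, and $\partial_b\ell_h=\alpha^B_{hb}$ for $h\notin B$.

Multiply the first identity in (\ref{eq:affine}) by
$\ell^{\mathbf e}/(\ell_B\ell_h)$ and take residues. The result is
\begin{equation}
\Res\frac{\ell^{\mathbf e}}{\ell_B\ell_h}=K_{Bh}(\mathbf e),\qquad h\notin B,
\label{eq:partial}
\end{equation}
which contains the first case of (\ref{eq:step}). If $g\in B$, then
\[
\partial_g\frac{\ell^{\mathbf e}}{\ell_B}
=\frac{\ell^{\mathbf e}}{\ell_B}
\Big(\frac{e_g-1}{\ell_g}+\sum_{h\notin B}\frac{e_h\alpha^B_{hg}}{\ell_h}\Big).
\]
The left side has residue zero, and $1-e_g\geq1$. Together with
(\ref{eq:partial}), this gives the second case.

For the initial values, expand the polynomial $\ell^{\mathbf e^0}$ into
monomials in the coordinates $\ell_b$. Every monomial $P$ that occurs is
divisible by each $\ell_b$ with $b\in B\setminus\mathcal H$, so
$P/\ell_B\in\mathcal R$. If $P$ has degree $a\geq1$ in some $\ell_b$, then
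$P/\ell_B=a^{-1}\partial_b(\ell_bP/\ell_B)$ has residue zero. Only the constant
term remains. It is zero unless $B\subset\mathcal H$, and in that case it is
the right side of (\ref{eq:initial}).

It remains to find $\Res(1/\ell_B)$ for $B\subset\mathcal H$. By
(\ref{eq:invariance}), this equals $\Res(1/\lambda_B)$, where
$\lambda_B=\prod_{b\in B}\lambda_b$. Let $r_j=|B\cap\{j,d+j\}|$ for $j\leq k$,
and $r_d=|B\cap\{d\}|$. Since $\sum_jr_j=d$, we have, with $w_j=x_{j+1}/x_j$,
\[
\frac{x_1\cdots x_d}{\lambda_B}
=\prod_{i=1}^kw_i^{a_i}\prod_{j\leq k:\ d+j\in B}\frac1{1-w_j},
\qquad a_i=\sum_{j>i}(1-r_j).
\]
The forms counted by $r_{i+1},\ldots,r_d$ are independent and involve only
$x_{i+1},\ldots,x_d$, so $a_i\geq0$. The constant term is therefore $1$ if all
$a_i=0$, that is, if all $r_j=1$, and it is $0$ otherwise.

The formula for $A$ restates (\ref{eq:residue}). The number of steps is
$\sum_{j\leq d}(c_j-1)+k=m$.
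\end{proof}

For illustration, let $m=2$, $k=N=n_1=1$ and $G_1(y_1)=p$. The vector
$\gamma=(0,0,1,2)$ is admissible. The triple $(J_{12},J_{23},J_{13})$ starts at
$(4,(2-p)^2,0)$, and the step $g=2$ turns it into $(4-4p,\,4-2p,\,4p-p^2)$. The
step $g=3$ then gives $A=J_{12}-J_{23}+J_{13}=2p-p^2$, as it should.

The number of bases grows exponentially with $k$, so a different representation
is preferable when $k$ is large. Let $E_i(v)=v^i/i!$ for $i\geq0$ and
$E_i(v)=0$ for $i<0$. For $0\leq a<b\leq k+1$, define
\begin{equation}
W_{ab}=\sum\prod_{j=a+1}^bE_{i_j-i_{j-1}}(u_j-u_{j-1}), \label{eq:W}
\end{equation}
where $i_a=n_a$, $i_b=n_b-1$, and the sum is over all integers $i_j\geq n_j$,
$a<j<b$. This is a homogeneous polynomial of degree $n_b-n_a-1$ in the
differences $u_j-u_a$, $a<j\leq b$.

In the next theorem, (\ref{eq:coefficient}) is the multinomial formula of
\citet{Glueck} written with a generating function, and (\ref{eq:propagate}) is
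the usual propagation over thresholds. Passing a block of thresholds by
subtracting the first violations is the idea of \citet{Mos}. The new point is
that the subtracted terms become rational functions of small degree.

\begin{theorem}
\label{thm:block}
With $u_j=\sum_sG_s(y_j)t_s$,
\begin{equation}
A=m_1!\cdots m_N!\,[t_1^{m_1}\cdots t_N^{m_N}]\,W_{0,k+1}.
\label{eq:coefficient}
\end{equation}
Now let the $u_j$ belong to any commutative real algebra, and fix $a$. Starting
from $f_a=z^{n_a}$, define $f_j$ and $\kappa_j$ for $a<j\leq k+1$ by
\begin{equation}
\exp\big((u_j-u_{j-1})z\big)f_{j-1}=\kappa_j+f_j, \label{eq:propagate}
\end{equation}
where $\kappa_j$ collects the terms of degree less than $n_j$ in $z$. Then
$W_{ab}=[z^{n_b-1}]\kappa_b$.

Let $\mathcal L$ multiply the coefficient of $z^i$ by $i!$ for every $i$. For
$a\leq l<r\leq k+1$, put $\Delta=n_r-n_l$ and $v_j=u_r-u_j$. Then
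\begin{equation}
f_r=\exp(v_lz)f_l-z^{n_l}\,\mathcal L^{-1}
\sum_{j=l+1}^r\frac{P_j(z)}{(1-v_jz)^\Delta}, \label{eq:block}
\end{equation}
where
$P_j=(1-v_jz)^\Delta\,\mathcal L\big(z^{-n_l}\kappa_j\exp(v_jz)\big)$ is a
polynomial of degree less than $\Delta$.
\end{theorem}

\begin{proof}
The coefficient of $t_1^{m_1}\cdots t_N^{m_N}$ in one term of $W_{0,k+1}$ is
$\sum_\mu\prod_{s,j}p_{sj}^{\mu_{sj}}/\mu_{sj}!$. Here $\mu$ runs over the
nonnegative integer matrices with row sums $m_s$ and column sums
$i_j-i_{j-1}$. The interval counts of the $N$ groups are independent
multinomial vectors, so multiplication by $\prod_sm_s!$ gives
$\Pr\{I_1=i_1,\ldots,I_k=i_k\}$. Summation proves (\ref{eq:coefficient}).
Multiplying out the exponential series in (\ref{eq:propagate}) shows that
$[z^{n_b-1}]\kappa_b$ is the sum (\ref{eq:W}).

Multiply (\ref{eq:propagate}) by $\exp(v_jz)$ and add over $l<j\leq r$. The sum
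telescopes to
\[
f_r=\exp(v_lz)f_l-\sum_{j=l+1}^r\exp(v_jz)\kappa_j,
\]
which is (\ref{eq:block}). Since $z^{n_{j-1}}$ divides $f_{j-1}$, the
polynomial $z^{-n_l}\kappa_j$ contains only powers $z^i$ with
$0\leq i<\Delta$. The bound on the degree of $P_j$ now follows from
$\mathcal L(z^i\exp(vz))=i!\,z^i(1-vz)^{-i-1}$.
\end{proof}

With two populations, homogeneity allows us to put $t_1=t$ and $t_2=1$. The
polynomials $W_{ab}$ then satisfy a triangular system of differential
equations.

\begin{theorem}
\label{thm:ode}
Let $u_j=F(y_j)t+G(y_j)$. Fix $a<b$, and put $\nu=n_b-n_a-1$,
$\phi_j=F(y_j)-F(y_a)$ and $\psi_j=G(y_j)-G(y_a)$. Then
\begin{equation}
(\phi_bt+\psi_b)\frac{dW_{ab}}{dt}-\nu\phi_bW_{ab}
=\sum_{a<j<b}(\psi_b\phi_j-\phi_b\psi_j)W_{aj}W_{jb}. \label{eq:ode}
\end{equation}
\end{theorem}

\begin{proof}
First regard the $u_j$ as independent variables, and let $a<j<b$. Fix all
summation indices in (\ref{eq:W}) except $i_j$. The product of the two factors
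containing $u_j$ has the derivative $S(i_j)-S(i_j+1)$, where
\[
S(i)=E_{i-1-i_{j-1}}(u_j-u_{j-1})\,E_{i_{j+1}-i}(u_{j+1}-u_j).
\]
Since $S(i)=0$ for large $i$, the sum over $i_j\geq n_j$ is $S(n_j)$. The
remaining sums on the two sides of $j$ separate, and so
\begin{equation}
\partial W_{ab}/\partial u_j=W_{aj}W_{jb}. \label{eq:split}
\end{equation}
Now substitute $u_j-u_a=\phi_jt+\psi_j$. The chain rule and Euler's identity
for homogeneous polynomials give
\[
\frac{dW_{ab}}{dt}=\sum_{a<j\leq b}\phi_j\frac{\partial W_{ab}}{\partial u_j},
\qquad
\nu W_{ab}=\sum_{a<j\leq b}(\phi_jt+\psi_j)\frac{\partial W_{ab}}{\partial u_j}.
\]
Multiply the first equation by $\phi_bt+\psi_b$ and the second by $\phi_b$, and
subtract. The term $j=b$ cancels, and (\ref{eq:split}) yields (\ref{eq:ode}).
\end{proof}

\section{COMPLEXITY}

We first count the operations in Theorem \ref{thm:recurrence}. The bounds hold
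uniformly in the distributions, the group sizes, the indices $n_j$ and the
thresholds $y_j$.

\begin{theorem}
\label{thm:main}
The joint distribution function of $k$ order statistics of $m$ independent
variables from $N$ populations can be evaluated exactly in
\begin{equation}
O\big(\beta^2(\beta+\log m)\sqrt{km}\big) \label{eq:sqrt}
\end{equation}
operations. This is at most $2^{O(k+N)}\sqrt m\log m$, and it is
$O(\sqrt m\log m)$ for fixed $k$ and $N$.

If the values $G_s(y_j)$ are fractions whose numerators and denominators have
at most $\tau$ bits, and $L=\tau+\lceil\log_2m\rceil$, then $A$ can be found as
a reduced fraction in
\begin{equation}
\beta^{O(1)}\,mL\log^2(mL) \label{eq:bits}
\end{equation}
bit operations.
\end{theorem}

\begin{proof}
Gaussian elimination on each of the $\beta$ sets of $d$ indices finds the bases
and the numbers $\alpha^B_{hb}$ in $O(\beta M^3)$ operations.

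To construct an admissible $\gamma$, assign each of the at most $\beta M$
linear forms $\delta^B_h$ to the last variable $\gamma_i$ that it contains with
a nonzero coefficient. Once $\gamma_1,\ldots,\gamma_{i-1}$ are chosen, each
form assigned to $\gamma_i$ vanishes for exactly one value of $\gamma_i$. Sort
these values, and take for $\gamma_i$ the least nonnegative integer not among
them. This costs $O(\beta M^2)$ operations in all and gives
$0\leq\gamma_i\leq\beta M$. The initial values (\ref{eq:initial}) cost
$O(\beta N\log m)$ operations by repeated squaring. As $M^2\leq4\beta$, the
work so far is within (\ref{eq:sqrt}).

Let $\mathbf J$ be the vector of the $J_B$, which has at most $\beta$ entries.
Treat the indices $g\in\mathcal H$ one after another, lowering $e_g$ from $0$
to $e_g^*$ while the other exponents stay fixed. The coefficients in
(\ref{eq:K}) do not depend on $\mathbf e$, and the sum in (\ref{eq:step}) has
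no term with $h=g$. Hence the step from $e_g=1-a$ to $e_g=-a$ multiplies
$\mathbf J$ by $U_g+V_g/a$, with matrices $U_g$ and $V_g$ independent of $a$.
They are formed in $O(\beta^2+\beta M^2)=O(\beta^2)$ operations. A run of
$c\geq1$ steps is thus
\begin{equation}
\mathbf J\longmapsto\frac1{c!}(cU_g+V_g)\cdots(U_g+V_g)\mathbf J,
\label{eq:run}
\end{equation}
and by (F2) it costs $O(\beta^2(\beta+\log m)\sqrt c)$. There are at most
$2k+1$ runs, of total length $m$. By the Cauchy--Schwarz inequality, the square
roots of their lengths add up to at most $\sqrt{(2k+1)m}$. This proves
(\ref{eq:sqrt}).

Suppose now that the data are rational. The $\alpha^B_{hb}$ are quotients of
minors of order $d$, so they and the $\delta^B_h$ have $M^{O(1)}\tau$ bits.
With fraction-free elimination, they and $\gamma$ are obtained by
$\beta^{O(1)}$ operations on integers of that length. Since $|e_h|\leq m$,
clearing denominators turns each of the $m$ matrices $U_g+V_g/a$ into an
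integer matrix divided by an integer, all numbers having $\beta^{O(1)}L$ bits.
A product of $c$ such matrices has the same form with $\beta^{O(1)}cL$ bits.
Multiply all $m$ matrices in a balanced binary tree. By (F3), each of the
$O(\log m)$ levels costs $\beta^{O(1)}mL\log(mL)$ bit operations. The initial
vector has $\beta^{O(1)}m\tau$ bits. Computing it, applying the product to it,
and reducing the result also fit within (\ref{eq:bits}).
\end{proof}

For $k=N=1$, the number $A$ is a binomial tail, and the square root bound is a
classical consequence of (F2). Theorem \ref{thm:main} shows that additional
order statistics and populations change only the constant. If fast polynomial
arithmetic is not wanted, the $m$ steps (\ref{eq:step}) can be performed
directly, at $O(\beta M^2)$ operations each.

The next bound is intended for large $k$.

\begin{theorem}
\label{thm:allk}
For fixed $N$ and every $k$, the number $A$ can be evaluated in
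$O(\sqrt{k\log2k}\,D\log m)$ operations, with a constant depending only on $N$.
\end{theorem}

\begin{proof}
Let $m_N$ be the largest group size. Since $W_{0,k+1}$ is homogeneous of degree
$m$, we may put $t_N=1$ in (\ref{eq:coefficient}) and extract the coefficient
of $\prod_{s<N}t_s^{m_s}$. We can therefore compute in
\[
R=\mathbb R[t_1,\ldots,t_{N-1}]/(t_1^{m_1+1},\ldots,t_{N-1}^{m_{N-1}+1}),
\]
which has dimension $D'=D/(m_N+1)\leq ND/m$. Put $\Gamma=D'\log m$. By (F1),
polynomials over $R$ with $i=O(m^2)$ coefficients are multiplied in
$O(i\Gamma)$ operations. The first $i$ coefficients of $\exp(vz)$ or
$(1-vz)^\Delta$, $v\in R$, are found within the same bound.

Use Theorem \ref{thm:block} with $a=0$, keeping each $f_j$ modulo $z^{m+1}$.
Divide $1,\ldots,k+1$ into $\lceil(k+1)/q\rceil$ blocks of at most $q$
consecutive indices. Given $f_l$, a block $l+1,\ldots,r$ with
$\Delta=n_r-n_l$ is processed as follows.
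\begin{enumerate}
\item Run (\ref{eq:propagate}) modulo $z^{n_r}$ to obtain
$\kappa_{l+1},\ldots,\kappa_r$. All the $f_j$ involved are divisible by
$z^{n_l}$, so the products have length $\Delta$. The cost is
$O(q\Delta\Gamma)$.
\item Compute each $P_j$ from its definition modulo $z^\Delta$. This determines
$P_j$, and the cost is again $O(q\Delta\Gamma)$.
\item Add the fractions in (\ref{eq:block}) in a balanced binary tree, without
cancelling common factors. The degrees on each level add up to $O(q\Delta)$, so
the cost is $O(q\Delta\Gamma\log2q)$.
\item The resulting denominator has constant term $1$. Expand the fraction
modulo $z^{m+1}$ and obtain $f_r$ from (\ref{eq:block}), at cost $O(m\Gamma)$.
\end{enumerate}
The last block supplies $W_{0,k+1}=[z^m]\kappa_{k+1}$. The numbers $\Delta$ add
up to $m+1$, so the total cost is $O((q\log2q+k/q)m\Gamma)$. Take
$q=\lceil\sqrt{k/\log2k}\,\rceil$, and use $m\Gamma\leq ND\log m$.
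\end{proof}

For one population and $k=m$, this is $O(m^{3/2}\log^{3/2}m)$, in place of the
$O(m^2)$ of \citet{Mos}. We now return to the setting of the complexity theorem
of \citet{Glueck}.

\begin{theorem}
\label{thm:two}
Let $C(k,m,n)$ be the cost of evaluating $A$ for two populations, of sizes $n$
and $m-n$. Then all three of the following bounds hold:
\begin{align}
C(k,m,n)&\leq\const\,64^k\sqrt m\log m, \label{eq:two1}\\
C(k,m,n)&\leq\const\,(k^2m\log m+k^3n), \label{eq:two2}\\
C(k,m,n)&\leq\const\sqrt{k\log2k}\;mn\log m. \label{eq:two3}
\end{align}
In particular, $C(k,m,n)=O(m^{5/2}\log^{3/2}m)$ uniformly in $k$ and $n$.
\end{theorem}

\begin{proof}
For $N=2$ we have $\beta=\binom{2k+3}{k+1}\leq\const4^k/\sqrt k$ and
$D\leq2mn$. Thus (\ref{eq:two1}) follows from Theorem \ref{thm:main}, and
(\ref{eq:two3}) from Theorem \ref{thm:allk}.

To prove (\ref{eq:two2}), let $W^F_{ab}$ and $W^G_{ab}$ be the values of
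(\ref{eq:W}) at $u_j=F(y_j)$ and at $u_j=G(y_j)$. Running
(\ref{eq:propagate}) modulo $z^{m+1}$ from every $a$ gives all these numbers in
$O(k^2m\log m)$ operations.

Next compute the polynomials $W_{ab}(t)=\sum_i\omega_it^i$ of Theorem
\ref{thm:ode} modulo $t^{n+1}$, in order of increasing $b-a$. If $\psi_b=0$,
then $\psi_j=0$ for $a\leq j\leq b$ because $G$ is nondecreasing, and
homogeneity gives $W_{ab}(t)=t^\nu W^F_{ab}$. If $\psi_b\neq0$, let
$\sigma_i$ be the coefficient of $t^i$ on the right side of (\ref{eq:ode}). For
$i\leq n$, it is determined by the truncations already computed, and
\[
\omega_0=W^G_{ab},\qquad
\omega_{i+1}=\frac{\sigma_i+(\nu-i)\phi_b\,\omega_i}{(i+1)\psi_b},
\quad 0\leq i<n.
\]
Store the discrete Fourier transform of each truncated polynomial, using as
length the least power of two above $2n$. The right side of (\ref{eq:ode}) then
takes $O(kn)$ operations and one inverse transform. Each of the $O(k^2)$ pairs
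$(a,b)$ thus costs $O(kn+n\log2n)$. Finally,
$A=n!\,(m-n)!\,[t^n]W_{0,k+1}(t)$ by (\ref{eq:coefficient}).
\end{proof}

Table \ref{tab:compare} compares these bounds with the earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Method & $k$ fixed & $k=m$\\\hline
\citet{Glueck} & $m^{2k}$ & $16^m$\\
\citet{SD} & $m^4$ & $m^4$\\
Recursion (\ref{eq:propagate}) with (F1) & $m^2\log m$ & $m^3\log m$\\
Theorem \ref{thm:two} & $m^{1/2}\log m$ & $m^{5/2}\log^{3/2}m$
\end{tabular}
\caption{Upper bounds on the number of operations, up to constant factors, for
two populations of comparable sizes.}
\label{tab:compare}
\end{table}

Our last result indicates how much room is left in Theorem \ref{thm:main}. It
uses the theorem of \citet{Dell} that, under the randomized exponential time
hypothesis, the permanent of a zero--one matrix of order $m$ cannot be computed
in time $2^{o(m)}$.

\begin{theorem}
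\label{thm:limits}
\begin{enumerate}
\item[(a)] For fixed $k$ and $N$, and $\tau\geq2$, writing $A$ as a fraction
can require $m(\tau-1)$ bits. Hence (\ref{eq:bits}) is optimal up to
logarithmic factors.
\item[(b)] Under the randomized exponential time hypothesis, $A$ cannot be
computed in $2^{o(k+N)}(m\tau)^{O(1)}$ bit operations.
\item[(c)] If $A$ can be computed in $O(m^\theta)$ operations for $k=N=1$ and
some $\theta>0$, then so can $m!$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $n_k=m$, all thresholds equal, and $G_s(y_k)=2^{1-\tau}$ for all
$s$. Then $A=2^{-m(\tau-1)}$.

For (b), let $[a_{sj}]$ be a zero--one matrix of order $m$ with no zero row.
Put $\Lambda=2m^m$ and $Z_s=\sum_ja_{sj}\Lambda^j$, and let $X_s=j$ with
probability $a_{sj}\Lambda^j/Z_s$. Take $N=m$, $k=m-1$ and $n_j=y_j=j$, so that
$\tau=O(m^2\log m)$. On the event defining $A$, we have $Y_j\leq j$ for all
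$j\leq m$. Hence $\sum_sX_s\leq m(m+1)/2$ on this event, with equality exactly
when $(X_1,\ldots,X_m)$ is a permutation. Every permutation belongs to the
event, and there are at most $m^m$ outcomes. Therefore
\[
0\leq A\,Z_1\cdots Z_m\,\Lambda^{-m(m+1)/2}-\per[a_{sj}]
\leq m^m/\Lambda=\tfrac12 .
\]
An algorithm with the stated cost would thus find the permanent in time
$2^{o(m)}$.

For (c), take $m=2r$, $n_1=r$ and $G_1(y_1)=1/2$. By symmetry,
$2A-1=4^{-r}\binom{2r}r$, so $(2r)!=4^r(2A-1)(r!)^2$. Thus $m!$ is obtained
from $\lfloor m/2\rfloor!$ in $O(m^\theta+\log m)$ operations, and these costs
add up to $O(m^\theta)$.
\end{proof}

Part (c) is not a lower bound. It shows that an exponent below $1/2$ would also
improve the classical bound for factorials in (F2). We do not know whether the
exponent $5/2$ in Theorem \ref{thm:two} can be lowered. The formulas involve
subtraction and are meant for exact arithmetic; we have not analyzed their
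behavior in floating point, and we report no timings.

\end{document}
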